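\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rank}{\operatorname{rank}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Fast singular vector transforms for nonnegative bidiagonal products of arbitrary rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The singular vector matrices of a nonnegative bidiagonal product are in general dense, and most of their columns may belong to singular values too small for a normwise approximation of the product to see. We prove that they nevertheless admit fast transforms. Every $m\times n$ product of this kind, of any rank and any length, has a singular value decomposition whose orthogonal factors lie within $\eps$, in the spectral norm, of products of sparse matrices with $O(N\log^3N\log^2(N/\eps))$ nonzero entries in total, where $N=m+n$. The bound does not depend on the singular values or on their gaps. The resulting representation has a small multiplicative error, so it keeps the rank exactly and every nonzero singular value to high relative accuracy. It applies the pseudoinverse, or any other spectral filter, in nearly linear time. More generally, an orthonormal system has such a fast transform whenever, for each $k$, the combinations of its first $k$ vectors change sign at most $k-1$ times. The sparse factors are built once, in polynomial time, from the dense vectors. They can then be applied stably with $O(\log(N/\eps))$ bits of precision.
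\end{abstract}

\section{Introduction}\label{sec1}

The singular value decomposition (SVD) of a matrix product is often computed once and used many times: data are expanded in the singular vectors, the coefficients are filtered, and the result is transformed back. This paper studies the cost of these transforms for a product
\begin{equation}\label{prod}
A=B_1B_2\cdots B_K\in\R^{m\times n}
\end{equation}
of nonnegative bidiagonal matrices, which may be rectangular and of any rank. Such a product is totally nonnegative (TN), that is, all its minors are nonnegative. Koev \cite{K05,K07} computed singular values of full-rank TN matrices to high relative accuracy from their bidiagonal factors. Huang and Xue \cite{HX} removed the restriction on the rank by deflating the zero singular values exactly. Their algorithm accumulates the singular vectors in two dense orthogonal matrices, so storing the SVD, and each later use of it, costs on the order of $m^2+n^2$.

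Special products allow much less. If $A$ is the $n\times(n+1)$ bidiagonal matrix of ones, its left singular vectors form the discrete sine transform, which the FFT applies in $O(n\log n)$ operations. Nearly linear transforms are also known for orthogonal polynomials and eigenvectors of symmetric tridiagonal matrices \cite{DHR,GE,Ty}, and for eigenvectors of symmetric matrices with off-diagonal blocks of small rank \cite{VX}. Butterfly algorithms cover many special function transforms \cite{OWR}. These methods rest on a recurrence, on a given rank structure, or on analytic properties of the entries, whereas a general product (\ref{prod}) has $mn$ free parameters. It does not help to replace $A$ by a normwise approximation, because the error would have to be smaller than the gaps between the tiny singular values. In the first experiment of \cite{HX}, the nonzero singular values of a $60\times80$ matrix run from about $10^{6}$ down to $10^{-256}$.

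We show that no additional structure is needed. Let $N=m+n$ and $0<\eps\le1/2$. Every product (\ref{prod}) has an SVD $A=U\Sigma V^T$ such that $U$ and $V$ are within $\eps$, in the spectral norm, of products $\tilde U$ and $\tilde V$ of sparse matrices with
\begin{equation}\label{size}
O\big(N\log^3N\,\log^2(N/\eps)\big)
\end{equation}
nonzero entries in total. The implied constant is absolute. It follows that
\[
\tilde U\Sigma\tilde V^T=(I+E_1)A(I+E_2),\qquad \|E_1\|,\|E_2\|\le\eps .
\]
Thus a complete SVD of high relative accuracy, including bases of both null spaces, has nearly linear size, however long or ill conditioned the product may be (Theorem \ref{thm2}).

The only property of $U$ and $V$ that we use is Sturm's oscillation property: a combination of the first $k$ columns changes sign at most $k-1$ times. Theorem \ref{thm1} says that this property alone implies a fast transform. The transform cannot come from cutting $U$ into large blocks of low rank. Already for the sine transform, contiguous blocks of order proportional to $n$ have numerical rank proportional to $n$. We work instead with the orthogonal projectors $P_k$ onto the span of the first $k$ columns, in the following steps.
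\begin{itemize}
\item First, we place the row indices on a circle and prove that $P_k$ cannot couple two pairs of arcs with high numerical rank if the pairs cross.
\item Second, since a graph of noncrossing chords has few edges, we deduce that \emph{every} principal submatrix of $P_k$ can be applied at a cost proportional to its own order, up to logarithmic factors.
\item Further, we represent a combination of $d$ consecutive columns of $U$ by $O(d)$ numbers attached to well-chosen rows. Two neighbouring groups of columns can then be merged using only submatrices of order $O(d)$ of three projectors.
\item Finally, we merge along a binary tree on the column indices, which yields the transform after $O(\log N)$ levels.
\end{itemize}

Several ingredients have precedents. For orthogonal polynomials, $P_k$ is given by the Christoffel--Darboux formula, and Jakob-Chien and Alpert \cite{JA} applied such projectors by the fast multipole method. Suda and Takami \cite{ST} obtained a fast Legendre transform by bisecting the range of degrees and interpolating between sample sets. Their scheme is the closest predecessor of our merging step, which also borrows the equivalent sources of \cite{YBZ}. Rank bounds with a product of two logarithms, as in Lemma \ref{cross}, are known for the prolate matrix \cite{KZ} and for matrices with displacement structure \cite{BT}. In our setting, signs of minors take the place of these explicit formulas, and the theorem of Batson, Spielman and Srivastava \cite{BSS} supplies the sample sets.

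Our result concerns storing and applying the SVD, and does not speed up its first computation. The sparse factors are constructed from the dense singular vectors, and they have entries of both signs. We have not optimized constants or logarithmic factors, and we report no numerical experiments.

The paper proceeds as follows. Section \ref{sec2} describes the oscillating bases that come with a product (\ref{prod}). Section \ref{sec3} compresses arbitrary submatrices of their projectors. Section \ref{sec4} develops the merging method and proves the two theorems. Section \ref{sec5} gives examples, and the appendix proves an inequality used in Section \ref{sec3}.

We fix some notation. The submatrix of $X$ with rows $\alpha$ and columns $\beta$ is $X[\alpha|\beta]$, and $X[\alpha]=X[\alpha|\alpha]$. The norm $\|\cdot\|$ is the spectral norm, $|X|$ is taken entrywise, and $\preceq$ is the positive semidefinite order. Singular values are in descending order, and $\sigma_j(X)=0$ if $j$ exceeds a dimension of $X$. Zeros are ignored when sign changes are counted. A matrix is totally positive (TP) if all its minors are positive. An \emph{arc} is a set of cyclically consecutive elements of $\{1,\ldots,n\}$.

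\section{Oscillating bases}\label{sec2}

We use the following classical facts; see \cite{GK,Pi} for the first two and \cite{GP,K05} for the third.
\begin{itemize}
\item[(T1)] Multiplication by a TN matrix does not increase the number of sign changes of a vector. Every TN matrix is a limit of TP matrices of the same size.
\item[(T2)] A square TP matrix has distinct positive eigenvalues. The eigenvector of the $k$th largest has exactly $k-1$ sign changes. The eigenvectors of the $k$ largest form a matrix whose $k\times k$ minors are nonzero and of one sign.
\item[(T3)] A TP matrix of order $t$ equals $L_{t-1}\cdots L_1DR_1\cdots R_{t-1}$, where $D$ is positive diagonal, and $R_k$ and $L_k^T$ are unit upper bidiagonal with $(i,i+1)$th entry positive for $i\ge k$ and zero for $i<k$.
\end{itemize}

A $k$-dimensional subspace of $\R^n$ is called TN if it is the range of an $n\times k$ matrix whose $k\times k$ minors are nonnegative. By a theorem of Gantmacher and Krein, this holds if and only if each vector in the subspace has at most $k-1$ sign changes \cite{GK,Ka}. We call a matrix $U\in\R^{n\times\rho}$ with orthonormal columns \emph{oscillating} if its first $k$ columns span a TN subspace for every $k\le\rho$. The oscillating matrices of a given size form a compact set, which is invariant under changes of column signs. Their structure is studied in \cite{BK,DK}.

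\subsection{Singular vectors of products of arbitrary rank}

\begin{lemma}\label{svd}
Every TN matrix $A\in\R^{m\times n}$ has an SVD $A=U\Sigma V^T$ in which $U\in\R^{m\times m}$ and $V\in\R^{n\times n}$ are oscillating.
\end{lemma}

\begin{proof}
By (T1) and compactness we may assume that $A$ is TP, and by transposing, that $m\ge n$. Then $A^TA$ is TP. By (T2) its eigenvalues are simple and its ordered orthonormal eigenbasis $V$ is oscillating. Next, approximate the square TN matrix $[A\ \ 0]$ by TP matrices $H$. The ordered orthonormal eigenbases of $HH^T$ are oscillating, and a subsequence converges to an oscillating ordered eigenbasis $U$ of $AA^T$. The nonzero eigenvalues of $AA^T$ are simple, so the first $n$ columns of $U$ are $\pm Av_j/\sigma_j$. It remains to adjust their signs.
\end{proof}

If the nonzero singular values are distinct, their singular vectors are unique up to sign, so they are oscillating in every SVD. For repeated singular values and for the null spaces, we always use bases as in the lemma.

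\subsection{Interpolation matrices of TN subspaces}

The next lemma combines interpolation at rows of maximal volume with the cyclic symmetry of TN subspaces. The matrix $C$ is, up to signs, a boundary measurement matrix in the sense of Postnikov \cite{Po}.

\begin{lemma}\label{graph}
Let $\mathcal V\subset\R^n$ be a TN subspace of dimension $k\ge1$. There are a set $S$ of $k$ indices and a matrix $C\in\R^{n\times n}$, with $C_{ij}=0$ unless $i\notin S$ and $j\in S$, such that $\|C\|\le n$ and
\[
\mathcal V=\{x+Cx:\ x\ \text{is supported in}\ S\}.
\]
Moreover, let $\alpha$ and $\beta$ be disjoint arcs. List the rows of $C[\alpha|\beta]$ in cyclic order and its columns in the opposite order. Then this matrix is TN after a change of signs of some rows and columns.
\end{lemma}

\begin{proof}
Let $X$ be a basis matrix of $\mathcal V$ with nonnegative $k\times k$ minors, and let $S$ index the largest one. Replace $X$ by $X(X[S|:])^{-1}$ and label its columns by $S$. The $k\times k$ minors now lie in $[0,1]$. Put $C_{ij}=X_{ij}$ for $i\notin S$ and $j\in S$. Each such entry is a $k\times k$ minor up to sign, so $\|C\|\le n$.

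Moving the first row of $X$ to the bottom and multiplying it by $(-1)^{k-1}$ only relabels the $k\times k$ minors. It changes $C$ only by a cyclic relabelling and by signs of rows and columns. We may therefore assume that $\beta$ is an initial segment of $\{1,\ldots,n\}$.

Let $s(i)$ be the number of elements of $S$ smaller than $i$. Take $i_1<\cdots<i_t$ in $\alpha\setminus S$ and $j_1>\cdots>j_t$ in $\beta\cap S$. In $X[S|:]=I$, replace row $j_a$ by row $i_a$ of $X$ for each $a$. The determinant becomes $\det(C_{i_aj_b})_{a,b}$. Now sort the rows by moving $i_1,i_2,\ldots$ down in turn. Row $i_a$ passes $s(i_a)-s(j_a)-1$ rows, because for $b<a$ both $j_b$ and its replacement $i_b$ lie between $j_a$ and $i_a$. The sorted determinant is a minor of $X$, so
\[
\det\big((-1)^{s(i_a)-s(j_b)-1}C_{i_aj_b}\big)_{a,b}\ge0 .
\]
Every other minor of $C[\alpha|\beta]$ contains a zero row or column.
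\end{proof}

\section{The compressing method for arbitrary submatrices}\label{sec3}

Throughout this section, $n\ge2$ and $P$ is the orthogonal projector onto a TN subspace $\mathcal V\subset\R^n$. We start from an inequality whose proof is given in the appendix.

\begin{lemma}\label{corner}
Let $X=\left[\begin{smallmatrix}X_{11}&X_{12}\\X_{21}&X_{22}\end{smallmatrix}\right]$ be TN, with blocks of arbitrary sizes. Then
\[
\sigma_r(X_{12})\,\sigma_r(X_{21})\le4^{-r}\|X\|^2\qquad\text{for all } r\ge1 .
\]
\end{lemma}

The projector $P$ is not TN in general, so we apply this inequality to $C$ and then pass to $P$. For $0<\delta<1$, set
\begin{equation}\label{R}
h=2\lceil\log_2n\rceil+3,\qquad r=\lceil\log_2(2hn/\delta)\rceil,\qquad R=2hr=O(\log n\log(n/\delta)).
\end{equation}

\begin{lemma}\label{cross}
If $\alpha_1,\alpha_2,\alpha_3,\alpha_4$ are disjoint nonempty arcs in cyclic order, then
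\[
\min\big\{\sigma_{R+1}(P[\alpha_1|\alpha_3]),\ \sigma_{R+1}(P[\alpha_2|\alpha_4])\big\}\le\delta .
\]
\end{lemma}

\begin{proof}
We may assume $P\ne0$. Take $S$ and $C$ from Lemma \ref{graph}. Call a pair $\{\alpha,\beta\}$ of disjoint arcs \emph{weak} if both $\sigma_r(C[\alpha|\beta])$ and $\sigma_r(C[\beta|\alpha])$ are at most $2^{-r}n$.

\emph{Step 1: of two crossing pairs, one is weak.} By Lemma \ref{graph}, the matrix
\[
\begin{bmatrix}C[\alpha_3|\alpha_2]&C[\alpha_3|\alpha_1]\\ C[\alpha_4|\alpha_2]&C[\alpha_4|\alpha_1]\end{bmatrix},
\]
with the columns of each block in reverse order, is TN up to signs of rows and columns. Lemma \ref{corner} gives
\[
\sigma_r(C[\alpha_3|\alpha_1])\,\sigma_r(C[\alpha_4|\alpha_2])\le(2^{-r}n)^2 .
\]
Rotating the labels of the four arcs gives the same bound for either of $C[\alpha_3|\alpha_1]$, $C[\alpha_1|\alpha_3]$ combined with either of $C[\alpha_4|\alpha_2]$, $C[\alpha_2|\alpha_4]$. Hence $\{\alpha_1,\alpha_3\}$ or $\{\alpha_2,\alpha_4\}$ is weak. This applies to any four disjoint arcs in cyclic order. For the given ones, say that $\{\alpha_1,\alpha_3\}$ is weak.

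\emph{Step 2: closing the gaps.} Start with $\alpha=\alpha_1$ and $\beta=\alpha_3$. The rest of the circle consists of two gaps. If a gap has at least two elements, cut it into halves $\gamma_1$, next to $\alpha$, and $\gamma_2$, next to $\beta$. The pairs $\{\alpha,\gamma_2\}$ and $\{\gamma_1,\beta\}$ cross, so one of them is weak. If the first is weak, add $\gamma_2$ to $\beta$. Otherwise add $\gamma_1$ to $\alpha$. If a gap has one element, add it to $\alpha$; it forms a weak pair with $\beta$ because $r\ge2$.

Each step enlarges $\alpha\times\beta$ by one rectangle that belongs to a weak pair, and each gap is closed in at most $\lceil\log_2n\rceil+1$ steps. We obtain complementary arcs $\alpha\supset\alpha_1$ and $\beta\supset\alpha_3$ such that $\alpha\times\beta$ is tiled by at most $h$ such rectangles.

\emph{Step 3: passing to the projector.} These rectangles and their transposes index at most $2h$ blocks of $C$. Truncate the SVD of each block to rank $r-1$. Zero rows and columns remain zero, and the resulting matrix $\tilde C$ satisfies
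\[
\|C-\tilde C\|\le2h\,2^{-r}n\le\delta,\qquad \rank\tilde C[\alpha|\beta]+\rank\tilde C[\beta|\alpha]\le R .
\]
Let $\tilde P$ be the orthogonal projector onto $\tilde{\mathcal V}=\{x+\tilde Cx:\ x\text{ is supported in }S\}$. If $x$ is supported in $S\cap\alpha$ and annihilated by $\tilde C[\beta|\alpha]$, then $x+\tilde Cx$ is supported in $\alpha$. The same holds with $\alpha$ and $\beta$ exchanged. Thus the vectors of $\tilde{\mathcal V}$ that are supported in $\alpha$ or in $\beta$ span a subspace of codimension at most $R$ in $\tilde{\mathcal V}$. The projector onto that subspace is block diagonal, so $\rank\tilde P[\alpha|\beta]\le R$.

A unit vector $x+Cx$ of $\mathcal V$ has $\|x\|\le1$, so it lies within $\delta$ of $\tilde{\mathcal V}$. The two subspaces have the same dimension, and hence $\|P-\tilde P\|\le\delta$. Therefore $\sigma_{R+1}(P[\alpha|\beta])\le\delta$, and the same holds for the submatrix $P[\alpha_1|\alpha_3]$.
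\end{proof}

The lemma does not say where the blocks of high rank lie, and their position may vary with the subspace. It does say that there are few of them. This is enough for an adaptive block partition of the kind used for hierarchical matrices \cite{Ha}, which we summarize as Algorithm \ref{a1}.

\begin{algorithm}[ht]
\caption{Compression of a principal submatrix of $P$.}\label{a1}
\textbf{Input:} an index set $Z$, the submatrix $P[Z]$, and $\delta$, $R$ as in (\ref{R}).\\
\textbf{Output:} sparse matrices $X$ and $Y$ with $XY\approx P[Z]$.
\begin{algorithmic}[1]
\State Start with the single block $P[Z|Z]$ and with empty $X$ and $Y$.
\While{some block $P[\alpha|\beta]$ is untreated}
\If{$\sigma_{R+1}(P[\alpha|\beta])\le\delta$}
\State Truncate its SVD to at most $R$ terms $\sigma uv^T$.
\State Append each $\sigma u$ to the columns of $X$ and each $v^T$ to the rows of $Y$, padded with zeros.
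\Else
\State Cut $\alpha$ and $\beta$ into consecutive halves, and replace the block by its four subblocks.
\EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{sub}
For every $Z\subset\{1,\ldots,n\}$ with $z$ elements, the output of Algorithm \ref{a1} satisfies $\|P[Z]-XY\|\le n^2\delta$. The matrices $X$ and $Y$ have $O(zR\log n)$ nonzero entries, all of modulus at most $1$, and their inner dimension is at most $z^2$.
\end{lemma}

\begin{proof}
After $\ell$ bisections, $Z$ is divided into at most $2^\ell$ parts of size at most $\lceil z/2^\ell\rceil$, which lie in disjoint arcs. Join two distinct parts $\alpha$ and $\beta$ by a chord if $\sigma_{R+1}(P[\alpha|\beta])>\delta$. By Lemma \ref{cross}, no two chords cross. The graph is therefore outerplanar and has fewer than $2\cdot2^\ell$ edges.

Counting the diagonal blocks, at most $5\cdot2^\ell$ blocks are cut at depth $\ell$. Thus $O(2^\ell)$ blocks are examined at depth $\ell$, and those that are truncated contribute $O(zR)$ entries. The depth is at most $\lceil\log_2z\rceil$. There are at most $z^2$ truncated blocks, each with error at most $\delta$. Each has norm at most $1$, and contributes no more terms than it has entries.
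\end{proof}

We count an SVD of order $d$ as $O(d^3)$ operations. By the count of blocks above, Algorithm \ref{a1} costs $O(z^3)$ operations.

\section{The merging method for singular vectors}\label{sec4}

Let $U\in\R^{n\times\rho}$ be oscillating. A direct sum $U\oplus I$ is oscillating too, so after at most doubling $n$ we may assume that $\rho=2^L$ with $L\ge1$. A sparse product for the enlarged matrix gives one for the original matrix, by deleting rows of the first factor and columns of the last.

Divide $\{1,\ldots,\rho\}$ into dyadic intervals, which we call \emph{bands}. A band of level $\ell$ has $2^\ell$ elements, $0\le\ell\le L$. For a band $\Omega=\{k+1,\ldots,l\}$, write
\begin{equation}\label{band}
U_\Omega=U[:|\Omega],\qquad Q_\Omega=U_\Omega U_\Omega^T=P_l-P_k .
\end{equation}
Here $P_k$ projects onto the span of the first $k$ columns, so Section \ref{sec3} applies to it.

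\subsection{The sampling of one band}

We use the following case of \cite[Theorem 3.1]{BSS}. If $v_1,\ldots,v_n\in\R^d$ and $H=\sum_iv_iv_i^T$ is positive definite, there are weights $s_i\ge0$, at most $9d$ of them nonzero, such that
\[
H\preceq\sum_is_iv_iv_i^T\preceq4H .
\]
The algorithm in \cite{BSS} finds them in $O(nd^3)$ operations.

\begin{lemma}\label{sample}
For a band $\Omega$ of size $d$ there are a set $Z_\Omega$ of at most $9d$ row indices and a matrix $W_\Omega$ with columns $w_ie_i$, $i\in Z_\Omega$, such that $\|W_\Omega\|\le\sqrt{2n}$ and $F_\Omega=W_\Omega^TU_\Omega$ satisfies
\begin{equation}\label{frame}
\tfrac18I\preceq F_\Omega^TF_\Omega\preceq I .
\end{equation}
\end{lemma}

\begin{proof}
Let $v_i^T$ be the rows of $U_\Omega$, and discard those with $\|v_i\|^2<1/(2n)$. The remaining rows give $\frac12I\preceq H\preceq I$. Apply the cited result to them and put $w_i^2=s_i/4$. Then (\ref{frame}) holds. It implies $w_i^2\|v_i\|^2\le1$, so $w_i^2\le2n$.
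\end{proof}

For the single band of level $L$ we take all rows and $W_\Omega=I_n$ instead. Then $F_\Omega=U$, and (\ref{frame}) still holds.

\subsection{The merging of two bands}

Let $x\in\R^\rho$, and let $x_\Omega$ be its part in the band $\Omega$. We represent $x_\Omega$ by a vector $g_\Omega$, indexed by $Z_\Omega$, with $F_\Omega^Tg_\Omega\approx x_\Omega$. This means that $U_\Omega x_\Omega\approx Q_\Omega W_\Omega g_\Omega$. For a band of level $0$ we take
\[
g_\Omega=T_\Omega x_\Omega,\qquad T_\Omega=F_\Omega/\|F_\Omega\|^2,
\]
so that $F_\Omega^TT_\Omega=1$ and $\|T_\Omega\|\le\sqrt8$.

Now let $\Omega$ have halves $\Omega'$ and $\Omega''$. Abbreviate $F=F_\Omega$, and put
\begin{equation}\label{G}
G=W_\Omega^TQ_\Omega W_\Omega,\qquad G'=W_\Omega^TQ_{\Omega'}W_{\Omega'},\qquad G''=W_\Omega^TQ_{\Omega''}W_{\Omega''} .
\end{equation}
Then $G=FF^T$ and $[G'\ \ G'']=F\,(F_{\Omega'}^T\oplus F_{\Omega''}^T)$. We compute $g_\Omega$ in $q+1$ linear \emph{stages}. The first is
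\begin{equation}\label{st0}
(g_{\Omega'},g_{\Omega''})\mapsto(y,g)=(G'g_{\Omega'}+G''g_{\Omega''},\,0).
\end{equation}
The other $q$ are Richardson steps for the system $Gg=y$,
\begin{equation}\label{st1}
(y,g)\mapsto(y,\ g+y-Gg),
\end{equation}
the last of which returns only $g$. With $p(\lambda)=\sum_{j<q}(1-\lambda)^j$, the composition of these stages is
\begin{equation}\label{T}
T_\Omega=p(G)\,[G'\ \ G'']=F\,p(F^TF)\,(F_{\Omega'}^T\oplus F_{\Omega''}^T).
\end{equation}
Since $\lambda p(\lambda)=1-(1-\lambda)^q$, the bounds (\ref{frame}) give
\begin{equation}\label{merge}
\|T_\Omega\|\le\sqrt8,\qquad F_\Omega^TT_\Omega=(I-D_\Omega)(F_{\Omega'}^T\oplus F_{\Omega''}^T),\qquad 0\preceq D_\Omega\preceq(7/8)^qI,
\end{equation}
where $D_\Omega=(I-F^TF)^q$.

By (\ref{band}), the matrices (\ref{G}) involve only three projectors $P_k$, and only their entries indexed by $Z=Z_\Omega\cup Z_{\Omega'}\cup Z_{\Omega''}$. We replace each $P_k[Z]$ by the output $XY$ of Algorithm \ref{a1}, and denote the results, kept in factored form, by $\tilde G$, $\tilde G'$ and $\tilde G''$. The three projectors are compressed separately, so their block partitions need not agree.

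\subsection{The overall transform}

Algorithm \ref{a2} summarizes the procedure.

\begin{algorithm}[ht]
\caption{The fast transform for an oscillating matrix $U$.}\label{a2}
\textbf{Input:} $x\in\R^\rho$, the vectors $T_\Omega$ of level $0$, and $\tilde G,\tilde G',\tilde G''$ for all other bands.\\
\textbf{Output:} an approximation to $Ux$.
\begin{algorithmic}[1]
\State Set $g_\Omega=T_\Omega x_\Omega$ for each band of level $0$.
\For{$\ell=1:L$}
\For{each band $\Omega=\Omega'\cup\Omega''$ of level $\ell$}
\State Set $y=\tilde G'g_{\Omega'}+\tilde G''g_{\Omega''}$ and $g_\Omega=0$.
\State Repeat $q$ times: $g_\Omega:=g_\Omega+y-\tilde Gg_\Omega$.
\EndFor
\EndFor
\State Return $g_\Omega$ for the band of level $L$.
\end{algorithmic}
\end{algorithm}

We now bound its cost and its error. The error bound allows for perturbations of the stored entries, which will cover rounding errors.

\begin{theorem}\label{thm1}
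There is an absolute constant $c$ with the following property. Let $U\in\R^{n\times\rho}$ be oscillating, $n\ge2$, let $0<\eps\le1/2$, and put $\tau=\eps/(n\log_2(1/\eps))^c$. Then there are real matrices $M_1,\ldots,M_t$ of dimensions at most $n^c$, with $t=O(\log n\log(n/\eps))$ and with
\[
O\big(n\log^3n\,\log^2(n/\eps)\big)
\]
nonzero entries in total, such that
\[
\|\hat M_1\hat M_2\cdots\hat M_t-U\|\le\eps\qquad\text{whenever } |\hat M_i-M_i|\le\tau|M_i|\ \text{ for all } i.
\]
Given $U$, the distinct factors can be constructed in $O(n^4)$ operations of exact arithmetic, counting an SVD of order $d$ as $O(d^3)$ operations.
\end{theorem}

\begin{proof}
Take $q=\lceil8\ln(2L/\eps)\rceil$. Performing all bands of a level simultaneously, by direct sums, we regard the algorithm as a composition of $s=1+L(q+1)$ stages.

\emph{Exact stages.} Let $\mathcal T_\ell$, $\mathcal F_\ell$ and $\mathcal D_\ell$ be the direct sums of $T_\Omega$, $F_\Omega$ and $D_\Omega$ over level $\ell$. We have $\mathcal F_0^T\mathcal T_0=I$, and (\ref{merge}) gives $\mathcal F_\ell^T\mathcal T_\ell=(I-\mathcal D_\ell)\mathcal F_{\ell-1}^T$. At level $L$ we have $F=U$ and $p(1)=1$, so $\mathcal T_L=U\mathcal F_{L-1}^T$ by (\ref{T}). Therefore
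\[
\mathcal T_L\cdots\mathcal T_0=U(I-\mathcal D_{L-1})\cdots(I-\mathcal D_1).
\]
Each $I-\mathcal D_\ell$ is a contraction, so
\begin{equation}\label{e1}
\|\mathcal T_L\cdots\mathcal T_0-U\|\le L(7/8)^q\le\eps/2 .
\end{equation}

\emph{Perturbed stages.} The stage (\ref{st0}) has norm at most $1$. Since $0\preceq G\preceq I$, a composition of at most $q$ stages (\ref{st1}) has norm at most $q+1$. A complete level has norm less than $3$. A product of consecutive exact stages consists of complete levels and at most two partial ones, so its norm is at most
\[
\Gamma=3^{L+1}(q+1)^2\le3n^2(q+1)^2 .
\]
Suppose that each stage is perturbed by a linear map of norm at most $\eta=\eps/(4s\Gamma^2)$. In the expansion of the perturbed composition, a term with $j$ perturbations has norm at most $\Gamma^{j+1}\eta^j$. The composition thus changes by at most
\begin{equation}\label{e2}
\Gamma\big((1+\Gamma\eta)^s-1\big)\le2s\Gamma^2\eta=\eps/2 .
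\end{equation}

\emph{Sparse factors.} Run Algorithm \ref{a1} with $\delta=\eta/(16n^3)$. By Lemmas \ref{sub} and \ref{sample}, each matrix in (\ref{G}) changes by at most $2n\cdot2n^2\delta$. Each stage therefore changes by at most $8n^3\delta=\eta/2$.

A compressed stage is a product of two sparse matrices. The one applied first consists of the factors $Y$, multiplied by the weights, and of identity blocks that carry $y$ and $g$ along. The other consists of the factors $\pm X$, multiplied by the weights, and of identity blocks. These matrices, together with $\mathcal T_0$, are the $M_i$. Their entries are $O(\sqrt n)$ and their dimensions are $n^{O(1)}$. Relative perturbations of size $\tau\le1$ in their entries thus change a stage by at most $n^{O(1)}\tau$. Since $1/\eta\le n^{O(1)}(q+1)^5/\eps$, this is at most $\eta/2$ when $c$ is large enough. The error bound now follows from (\ref{e1}) and (\ref{e2}).

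\emph{Cost.} We have $\log(1/\delta)=O(\log(n/\eps))$, so $R=O(\log n\log(n/\eps))$ by (\ref{R}). On each level, the sizes of the sets $Z$ add up to $O(n)$. By Lemma \ref{sub}, each stage has $O(nR\log n)$ nonzero entries, and there are $s=O(\log n\log(n/\eps))$ stages. This gives the stated total. In the construction, forming all $P_k$ costs $O(n^3)$ operations, and so do all calls of Algorithm \ref{a1}. The sampling costs $O(nd^3)$ for a band of size $d$, and hence $O(n^4)$ in all.
\end{proof}

Transposing the factors gives a transform for $U^T$ with the same size and error. We can now return to the product (\ref{prod}).

\begin{theorem}\label{thm2}
Let $A\in\R^{m\times n}$ be a product (\ref{prod}), or any TN matrix. Let $N=m+n$ and $0<\eps\le1/2$. There are an SVD $A=U\Sigma V^T$ and products $\tilde U$, $\tilde V$ of sparse matrices, with the total number of nonzero entries bounded by (\ref{size}), such that the following statements hold.
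\begin{itemize}
\item[(a)] $\|\tilde U-U\|\le\eps$ and $\|\tilde V-V\|\le\eps$.
\item[(b)] There are $E_1$ and $E_2$ of norm at most $\eps$ such that, for every diagonal $\Phi\in\R^{m\times n}$,
\begin{equation}\label{mult}
\tilde U\Phi\tilde V^T=(I+E_1)\,U\Phi V^T(I+E_2).
\end{equation}
In particular, $\tilde A=\tilde U\Sigma\tilde V^T$ has the same rank as $A$, and
\[
(1-\eps)^2\sigma_i(A)\le\sigma_i(\tilde A)\le(1+\eps)^2\sigma_i(A)\qquad\text{for all } i.
\]
\item[(c)] Let the factors be stored and applied in floating point arithmetic with unit roundoff $\mu\le\eps/(N\log_2(1/\eps))^{c'}$, where $c'$ is an absolute constant, and assume that no overflow or underflow occurs. Then the computed value of $\tilde U\Phi\tilde V^Tx$ is the exact product of $x$ with a matrix of the form (\ref{mult}). Here $E_1$ and $E_2$ still have norm at most $\eps$, but may depend on $x$ and $\Phi$. The same holds for the transpose.
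\end{itemize}
\end{theorem}

\begin{proof}
A product (\ref{prod}) is TN by the Cauchy--Binet formula. Take the SVD of Lemma \ref{svd} and apply Theorem \ref{thm1} to $U$ and $V$; a factor of order one needs no approximation. This proves (a).

For (b), put $E_1=(\tilde U-U)U^T$ and $E_2=V(\tilde V-V)^T$. Then (\ref{mult}) holds. The singular values of $I+E_1$ and $I+E_2$ lie in $[1-\eps,1+\eps]$, which gives the statements about $\tilde A$.

For (c), let $M$ be a factor with dimensions at most $N^c$. Rounding its entries and multiplying by a vector $v$ produces $\hat Mv$ with $|\hat M-M|\le O(N^c\mu)|M|$ \cite[Section 3.5]{Hi}. The same is true for $M^T$. The rounding errors in the multiplication by $\Phi$ amount to a diagonal factor $I+O(\mu)$, which we absorb into the neighbouring sparse factor. For $c'$ large enough, all these perturbations are within the tolerance $\tau$ of Theorem \ref{thm1}. The proof of (b) then applies to the perturbed products.
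\end{proof}

The matrix $\Phi$ may be chosen after the factors have been built. The transpose of (\ref{mult}) therefore applies the Moore--Penrose inverse, every truncated pseudoinverse and every Tikhonov filter at the cost (\ref{size}), always with a multiplicative error.

We close this section with two remarks. First, the input of the construction need not be exactly oscillating, because that property enters only through Lemma \ref{cross}. If $\hat U$ has orthonormal columns and lies within $\delta/4$ of an oscillating matrix, then its projectors lie within $\delta/2$ of projectors onto TN subspaces. They satisfy Lemma \ref{cross} once $R$ is computed from $\delta/2$, so Theorem \ref{thm1} holds for $\hat U$. Second, some approximation is unavoidable. By (T2), the oscillating $n\times n$ matrices contain an open subset of the orthogonal group, which has dimension $n(n-1)/2$. Almost none of them is exactly a product of matrices with fewer nonzero entries than this in total.

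\section{Examples}\label{sec5}

\begin{example}
The TN Cauchy, Vandermonde, Cauchy--Vandermonde and Bernstein--Vandermonde matrices with repeated nodes, their products, and the submatrices of these products all have the form (\ref{prod}) \cite{HX}. Theorem \ref{thm2} applies to each of them, with a bound that does not depend on the nodes or their multiplicities.
\end{example}

\begin{example}
For real $x_1<\cdots<x_n$ and positive weights $w_i$, the Gaussian kernel matrix with entries $w_iw_je^{-(x_i-x_j)^2}$ is TP \cite{Pi}. Its complete eigenbasis has a fast transform, however the nodes cluster and however rapidly the eigenvalues decay.
\end{example}

\begin{example}
The inverse of a nonsingular tridiagonal $M$-matrix is a nonnegative bidiagonal product. Such inverses are the steps of implicit upwind schemes for convection--diffusion equations on an interval with Dirichlet conditions. The singular vectors of the discrete propagator thus have fast transforms, for any number of time steps and for coefficients that vary arbitrarily in space and time.
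\end{example}

\begin{example}
Let $\varphi_1,\ldots,\varphi_\rho$ be continuous on an interval, and suppose that, for each $k$, every nontrivial combination of the first $k$ has at most $k-1$ zeros. For $n\ge\rho$ increasing nodes and positive weights, the orthonormal factor in the QR decomposition of $(w_i\varphi_j(x_i))$ is oscillating. Monomials give the orthogonal polynomial transforms, for which the methods of \cite{DHR,Ty} have fewer logarithmic factors. Theorem \ref{thm1} also covers the orthogonalized exponentials $e^{\lambda_jx}$ and, on $x>0$, the M\"untz powers $x^{\lambda_j}$, with arbitrary distinct real $\lambda_j$.
\end{example}

\begin{example}
Let $A$ be square and TP, but not necessarily symmetric. By (T2), the orthogonal matrix of its Schur vectors, for decreasing eigenvalues, is oscillating and so has a fast transform.
\end{example}

\appendix
\section{The proof of Lemma \ref{corner}}

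By (T1) and continuity, we may assume that $X$ is TP. We may also assume that $X_{12}$ and $X_{21}$ have at least $r$ rows and columns, since otherwise the left side is zero.

\emph{Step 1: reduction to order $2r$.} We use the sign changes of singular vectors, as is done in the theory of $n$-widths \cite{MM}. Let $H$ be a TP matrix with at least $r$ rows and columns, and let $u$, $v$ be left and right singular vectors for $\sigma=\sigma_r(H)$. One of $H^TH$ and $HH^T$ is TP, so by (T2) one of $u$, $v$ has exactly $r-1$ sign changes. Since $Hv=\sigma u$ and $H^Tu=\sigma v$, (T1) shows that both do.

Divide the indices of $u$ into $r$ consecutive intervals, on each of which $u$ is not identically zero and does not change sign. Let the columns of $Y$ be the normalized restrictions of $|u|$ to these intervals. Then $Y$ is TN with orthonormal columns, and $u=Ya$, where the entries of $a$ are nonzero and alternate in sign. Write $v=Zb$ in the same way.

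The $r\times r$ matrix $H_0=Y^THZ$ is TP by the Cauchy--Binet formula, and it satisfies $H_0b=\sigma a$ and $H_0^Ta=\sigma b$. Its inverse has a checkerboard sign pattern, so
\[
|H_0^{-1}|\,|a|=\sigma^{-1}|b|,\qquad |H_0^{-1}|^T|b|=\sigma^{-1}|a| .
\]
By the Perron--Frobenius theorem, positive singular vectors of a positive matrix belong to its largest singular value. Hence $\|H_0^{-1}\|=1/\sigma$ and $\det H_0\ge\sigma^r$.

Let $(Y_1,Z_2)$ and $(Y_2,Z_1)$ be the pairs obtained in this way from $X_{12}$ and $X_{21}$. Then $M=(Y_1\oplus Y_2)^TX(Z_1\oplus Z_2)$ is TP of order $2r$, and its $r\times r$ blocks satisfy
\begin{equation}\label{red}
\|M\|\le\|X\|,\qquad \det M_{12}\ge\sigma_r(X_{12})^r,\qquad \det M_{21}\ge\sigma_r(X_{21})^r .
\end{equation}

\emph{Step 2: two families of paths.} Factor $M$ as in (T3). Form a layered graph with an edge from $(\ell-1,i)$ to $(\ell,j)$ whenever the $(i,j)$th entry of the $\ell$th factor is positive, and give the edge that entry as its weight. The weight $w(\gamma)$ of a path $\gamma$ is the product of its edge weights. By the Cauchy--Binet formula, a minor of $M$ is the sum of the weights of all families of vertex-disjoint paths from its rows to its columns.

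There is just one such family from $\{1,\ldots,r\}$ to $\{r+1,\ldots,2r\}$. Indeed, the factors $L_k$ and $D$ cannot raise an index, so the paths still occupy $1,\ldots,r$ after $D$. The first path enters $R_k$ with an index at most $k$, and if this index is less than $k$, it can never rise again. To reach $r+1$, it must therefore rise in each of $R_1,\ldots,R_r$. The other paths must rise with it, after which no path can move. By transposition, there is also just one family from $\{r+1,\ldots,2r\}$ to $\{1,\ldots,r\}$. The product of the weights of these $2r$ paths is $\det M_{12}\det M_{21}$.

Take one path from each family. The difference of their indices changes sign between the first and the last layer, and changes by at most one in each bidiagonal factor. So there is a vertex that both paths visit and that they leave by different edges. Call such a vertex a \emph{fork}. A vertex lies on at most one path of each family, so there are at least $r^2$ forks.

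\emph{Step 3: a random path.} Start at one of the $2r$ rows, chosen uniformly. At each vertex, choose uniformly among the one or two paths through it, and follow the next edge of the chosen path. By induction on the layers, the probability of using a given vertex or edge equals the number of our $2r$ paths that use it, divided by $2r$. If $f(\gamma)$ is the number of forks on the random path $\gamma$, then
\[
\mathbb E\,f(\gamma)\ge r^2\cdot\frac{2}{2r}=r,\qquad \mathbb E\log w(\gamma)=\frac{\log(\det M_{12}\det M_{21})}{2r}.
\]
Each possible path $\gamma$ has probability $2^{-f(\gamma)}/(2r)$. Jensen's inequality now gives
\[
\|M\|\ge\frac1{2r}\sum_{i,j}M_{ij}\ge\frac1{2r}\sum_\gamma w(\gamma)=\mathbb E\big[2^{f(\gamma)}w(\gamma)\big]\ge2^r(\det M_{12}\det M_{21})^{1/(2r)} .
\]
Together with (\ref{red}), this proves the lemma. \qed

\end{document}
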